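\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\OPT}{\mathrm{OPT}_{\mathrm{ori}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\wF}{\widehat F}

\title{A Cubic Barrier at $1-1/e$ for Multinomial Subset Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how closely a learner can approach the best feasible policy in Multinomial Subset Routing, where each task goes to the experts hit by $M$ draws from a distribution over $K$ experts. Under upper activation constraints, Zhou and Huang obtain a $1-e^{-1}$ fraction of the optimal sum-max reward and show that this constant is sharp for their linear surrogate. We prove that it is sharp for every learner with a subcubic horizon. For $\varepsilon\ge5\ln M/M$ and large $K$, reaching $1-e^{-1}+\varepsilon$ takes $\Omega((\varepsilon K)^3)$ rounds, even with unlimited computation, one constraint, and i.i.d.\ rewards. We also determine what is available below this barrier. The best factor for $O(K)$ rounds is $1-e^{-1}+(1+o(1))\ln M/(2eM)$, and for $O(K^2)$ rounds the coefficient $1$ becomes $3$. A new algorithm attains both factors and shows that the exponent three is exact just beyond the second. Removing the approximation altogether takes $\Theta(K^M)$ rounds.
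\end{abstract}

\section{Introduction}

We study the limits of learning to route tasks to teams of experts under long-run usage constraints. Existing guarantees for this problem contain a learning error, which vanishes with the horizon, and an approximation loss, which does not. The second loss comes from replacing the constraints by a convenient linear model. We ask whether a learner that avoids this replacement can avoid the loss.

\paragraph{A motivating example.}
Suppose each worker on a platform can solve half of the tasks, independently of the others. Three workers then solve $7/8$ of the tasks together. Now hide one special trio in which each task is solved by exactly one member or by all three, with the four outcomes equally likely. This trio solves everything. Yet each member and each pair of members behaves exactly like ordinary workers, so the platform learns nothing until it tries all three at once. With larger teams, the fraction $7/8$ falls to $1-e^{-1}$, while pairs remain uninformative.

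Our setting is \textbf{Multinomial Subset Routing (MSR)}, introduced by Zhou and Huang~\cite{zh}. The learner picks a distribution $q$ over $K$ experts and activates those that appear in $M$ independent draws. Their algorithm competes with the best $q$ satisfying a linear surrogate of the constraints. With upper constraints and a dull expert, which has no cost and no value, this benchmark is at least $1-(1-1/M)^M$ times the true optimum, and equality can occur \cite[Corollary~1]{zh}. Their regret bound becomes small after order $K^2$ rounds at best.

Known lower bounds do not show that other learners must pay this factor. Hardness of maximum coverage~\cite{feige} restricts only computation. The oracle lower bounds of Nemhauser and Wolsey~\cite{nw} concern all monotone submodular functions, a larger class than sum-max functions. The statistical lower bound of Simchowitz, Jamieson, and Recht~\cite{sjr} does use sum-max rewards, but its reward gap is exponentially small in the team size.

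Settling the question at these horizons raises two difficulties. A lower bound must hide a constant reward gap inside a genuine sum-max function. We do this with a team whose members almost always divide the tasks among themselves and very rarely all succeed together. The rare event exactly cancels their pairwise correlations. A matching algorithm must exploit a weakness of the benchmark. With $M$ draws, only about $M/\ln M$ experts can be activated almost surely, and only such experts can force a loss close to $1-e^{-1}$.

Our algorithm, \textbf{Slotted Routing}, therefore reserves about $M/\ln M$ slots and fills each with one sampled expert. The remaining probability is spread in the usual way. The resulting objective need not be concave, but a slight reweighting of its gradient gives the inequality required for online learning.

We make three contributions. First, we prove that a constant improvement on $1-e^{-1}$ requires $\Omega(K^3)$ rounds for large $M$, whatever mechanism generates the subsets. Second, we find the optimal factors for linear and quadratic horizons, including the exact coefficients of their second-order terms. Third, we show that the unapproximated benchmark requires $\Theta(K^M)$ rounds. Table~\ref{tab:main} collects the results. We do not determine whether some polynomial horizon beyond $K^3$ permits a constant improvement uniformly in $M$.

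\begin{table}[h]
\centering
\caption{Rounds needed to attain a factor $\alpha$, for large fixed $M$ and $K\to\infty$. Here $\alpha_M(\beta)=1-e^{-1}+\beta\ln M/(2eM)$. The factor of~\cite{zh} corresponds to $\beta\approx1/\ln M$.}
\label{tab:main}
\begin{tabular}{ll}
\toprule
Factor $\alpha$ & Rounds\\
\midrule
$\alpha_M(\beta)$, $0\le\beta<1$ & $\Theta(K)$\\
$\alpha_M(\beta)$, $1<\beta<3$ & $\Theta(K^2)$\\
$\alpha_M(\beta)$, $3<\beta<5$ & $\Theta(K^3)$\\
any constant above $1-e^{-1}$ & $\Omega(K^3)$\\
$1$ & $\Theta(K^M)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\paragraph{Sum-max and best-of-$K$ bandits.}
Pasteris et al.~\cite{pasteris} introduced sum-max bandits. Against the best set of $M$ arms, they obtain the factor $1-(1-1/M)^M$ with cumulative regret $\widetilde O(\sqrt{MKT})$. Their hardness result applies to polynomial-time learners. Corollary~\ref{cor:card} shows that their factor is optimal at this regret order for all learners. The closest construction to ours is in~\cite{sjr}, which plants a $(k-1)$-wise independent $k$-set among independent arms. Our main lower bound keeps only pairwise independence and gains the full gap $e^{-1}$. Our bound for the exact benchmark adapts their parity construction to multinomial sampling and a budget.

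\paragraph{Oracle lower bounds.}
Nemhauser and Wolsey~\cite{nw} found the optimal factor for each polynomial query budget in monotone submodular maximization, and Tajdini et al.~\cite{tjj} proved bandit lower bounds for that class. Table~\ref{tab:main} is an analogue of the first steps of the Nemhauser--Wolsey hierarchy. For coverage functions, strong lower bounds are known when the oracle has adversarial errors~\cite{hs,bem} or the learner cannot choose its queries~\cite{brs}. Neither restriction is present here. Coverage can also be strictly easier than general submodular maximization~\cite{ft,fss}, so lower bounds do not transfer automatically.

\paragraph{Pairwise independence and online linearization.}
Pairwise independent distributions that maximize the probability of a union are well known; see~\cite{rn}. Austrin and Mossel~\cite{am} used pairwise independence to prove hardness of approximation. Our algorithm borrows partial enumeration from~\cite{nw} and barrier regularization from~\cite{ahr,foster}. Following a modified gradient is in the spirit of non-oblivious search~\cite{fw} and online linearization~\cite{pa,lin}. The slot construction and its analysis are specific to MSR.

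\section{Problem Setup}

We use the model of~\cite{zh}, with $K$ experts, $M\ge2$ draws, and horizon $T$. Expert $i$ has a known cost $c_i\in[0,\bar c]^d$. In round $t$, the learner selects $q_t$ in the simplex $\Delta_K$, possibly at random, and sees $M$ independent draws from it. These form the set $A_t$. The learner pays $\ell_t=\sum_{i\in A_t}c_i$ and observes $r_t(A_t)\in[0,1]$. The functions $r_1,\dots,r_T$ are chosen in advance.

\paragraph{Sum-max reward.}
Each reward has the form $r_t(A)=\sum_{j=1}^N\max_{i\in A}V_{t,j,i}$, with $r_t(\emptyset)=0$. We write $\Phi^{r_t}(q)$ for its expectation when $A$ consists of $M$ draws from $q$.

\paragraph{Operational constraints.}
The average cost should lie in a box $S^{\mathrm{ori}}$. In a \emph{budget instance}, $S^{\mathrm{ori}}=\prod_{j=1}^d[0,u_j]$ and expert $K$ is dull: $c_K=0$ and $r_t(A\cup\{K\})=r_t(A)$ for all $t$ and $A$. This is the setting of \cite[Corollary~1]{zh}. There the rewards can be written as
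\begin{equation}\label{eq:cover}
r_t(A)=\sum_{D\subseteq[K-1]}\mu_t(D)\,\ind{A\cap D\ne\emptyset},\qquad \mu_t(D)\ge0.
\end{equation}
Indeed, as observed in~\cite{zh}, dullness forces column $K$ of $V_t$ to be smallest in every row and to sum to zero. Subtracting this column and splitting each row into level sets gives~\eqref{eq:cover}.

\paragraph{Benchmark and performance criteria.}
The benchmark uses the true activation probabilities:
\[
\OPT:=\max_{q\in\Delta_K}\frac1T\sum_{t=1}^T\Phi^{r_t}(q)
\quad\text{s.t.}\quad\sum_{i=1}^K\bigl[1-(1-q_i)^M\bigr]c_i\in S^{\mathrm{ori}}.
\]
For $\alpha\in(0,1]$, define
\[
\cR_1^\alpha(T):=\alpha\,\OPT-\frac1T\sum_{t=1}^T\Phi^{r_t}(q_t),\qquad
\cR_2(T):=\mathrm{dist}\Bigl(\frac1T\sum_{t=1}^T\ell_t,\;S^{\mathrm{ori}}\Bigr).
\]
Let $T^\star(\alpha,\delta)$ be the least $T$ such that every budget instance with $d=\bar c=1$ admits a learner with $\E[\cR_1^\alpha(T)+\cR_2(T)]\le\delta$ on all reward sequences. We measure small improvements on the scale
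\[
\alpha_M(\beta):=1-e^{-1}+\beta\,\frac{\ln M}{2eM}.
\]

\section{Hidden Teams and Slotted Routing}

This section presents the instances behind the lower bounds and then the algorithm that matches them.

\subsection{Hidden Teams}

Fix $s\in\{1,2\}$ and an integer $m\ge2$. Put $p=1/m$ and $k=m+s-1$. There is one constraint, with $c_i=1/k$ for $i<K$ and $u=1$. It allows $k$ non-dull experts per round on average.

A team $U\subseteq[K-1]$ of size $k$ is drawn uniformly at random. The rewards are $r_t(A)=\ind{A\cap D_t\neq\emptyset}$, where the sets $D_t\subseteq[K-1]$ are i.i.d.\ given $U$. Thus $N=1$ and $V_t$ is binary. With probability $1/2$, the set $D_t$ is empty. Otherwise, each non-dull expert outside $U$ joins $D_t$ independently with probability $p$, and $D_t\cap U$ is drawn independently as follows.
\begin{itemize}
\item If $s=1$, it is a uniformly random singleton.
\item If $s=2$, it is all of $U$ with probability $p^2$, and each singleton has probability $p(1-p)$.
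\end{itemize}
The second rule is a distribution because $p^2+(m+1)p(1-p)=1$. Under either rule, $U$ has mean reward $1/2$, and any $s$ of its members behave like ordinary experts.

\begin{proposition}[The team stays hidden]\label{prop:hidden}
Suppose $\zeta:=m(m+1)/(K-1)\le1$. Every adaptive rule for choosing sets $A_t\subseteq[K]$, of any size, satisfies
\[
\E\Bigl[\frac1T\sum_{t=1}^Tr_t(A_t)-\cR_2(T)\Bigr]
\le\frac12\Bigl[1-(1-p)^k+2.2\,p^2\zeta^2+42\,Tp^4\zeta^{s+1}\Bigr],
\]
where the expectation includes $U$ and the sets $D_t$.
\end{proposition}

The first term is the reward of $k$ ordinary experts. The proof is in Appendix~\ref{app:lower}.

\subsection{Slotted Routing Algorithm}

Now let $s\ge1$ be any fixed integer, and set
\begin{gather*}
w=\frac{\sqrt{\ln M}}M,\qquad g=1-(1-w)^M,\qquad\tau=\ln M-2\ln\ln M,\\
n=\Bigl\lceil\frac M{g\tau}\Bigr\rceil,\qquad\lambda=1-\frac1n,\qquad\kappa=\frac9{10}.
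\end{gather*}
A slot has mass $w$ and is hit by some draw with probability $g$. As $M\to\infty$, we have $g\to1$, $n\sim M/\ln M$, $nw\to0$, and $ne^{-\tau}\to\infty$. We take $M$ large enough in terms of $s$. In particular, $(n+s-1)w\le1-\kappa$ and $1/2\le g\le1-e^{-\tau}$.

The state has three parts. A distribution $\pi$ selects a set $G\subseteq[K]$ of at most $s-1$ experts, each of which receives its own slot. For each $G$, a distribution $a_G\in\Delta_K$ fills $n$ further slots, and a distribution $b_G\in\Delta_K$ spreads mass $\kappa$. We store the state as the vector $\xi=(\pi_G,\pi_Ga_G,\pi_Gb_G)_G$, which has at most $\Lambda:=3sK^s$ coordinates. Let $\cP$ be the set of states satisfying, coordinate-wise,
\begin{equation}\label{eq:polytope}
\sum_G\pi_G\sum_{i=1}^K\bigl(g\ind{i\in G}+ng\,a_{G,i}+M\kappa\,b_{G,i}\bigr)c_i\le u.
\end{equation}
This is a polytope in $\xi$, and it contains the state that uses only the dull expert. Coordinates that vanish on all of $\cP$ are discarded.

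\begin{algorithm}[H]
\caption{Slotted Routing}\label{alg:slots}
\begin{enumerate}
\item \textbf{Input:} integer $s$, costs $c_i$, budget $u$, and horizon $T\ge3\Lambda$.
\item Set $\eta=\frac1{6M}\sqrt{\frac\Lambda T\ln\frac T\Lambda}$.
\item For $t=1,\dots,T$:
\begin{enumerate}
\item Let $\xi_t$ maximize $\eta\sum_{t'<t}\wF_{t'}(\xi)+\sum_j\ln\xi_j$ over $\cP$. Call its parts $\pi,a,b$.
\item Draw $G\sim\pi$, and then $I_1,\dots,I_n$ independently from $a_G$.
\item Form $q_t$ from $w\sum_{i\in G}\mathbf e_i+w\sum_{j=1}^n\mathbf e_{I_j}+\kappa b_G$ by giving the unused mass to expert $K$.
\item Route with $q_t$. Observe the draws $Y_1,\dots,Y_M$ and the reward $r_t(A_t)$.
\item For a state $\xi'$ with parts $\pi',a',b'$, define the linear function
\[
\wF_t(\xi')=r_t(A_t)\frac{\pi'_G}{\pi_G}\Bigl[1+\sum_{j=1}^n\frac{a'_{G,I_j}-a_{G,I_j}}{a_{G,I_j}}
+\lambda\kappa\sum_{l=1}^M\frac{b'_{G,Y_l}-b_{G,Y_l}}{q_{t,Y_l}}\Bigr].
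\]
\end{enumerate}
\end{enumerate}
\end{algorithm}

To interpret $\wF_t$, fix $G$ and one set $D$ in~\eqref{eq:cover}. Put $x=ng\,a_G(D)$ and $y=M\kappa\,b_G(D)$. Given $G$, the routed set meets $D$ with probability
\[
\Psi(x,y)=1-\E\bigl(1-w|G\cap D|-wX-y/M\bigr)^M,\qquad X\sim\mathrm{Bin}\bigl(n,x/(ng)\bigr).
\]
Define $L_1=\partial_x\Psi$, $L_2=\lambda\,\partial_y\Psi$, and $L_0=\Psi-xL_1-yL_2$. The function $\wF_t$ estimates a weighted sum of the planes $L_0+x'L_1+y'L_2$. The factor $\lambda$ tilts each tangent plane in favor of the slots, which gives the following bounds.

\begin{lemma}[Tilted tangent planes]\label{lem:planes}
For all sufficiently large $M$, the following hold uniformly in $x$ and $y$.
\begin{enumerate}
\item[(a)] $L_0,L_1,L_2\ge0$. If $G\cap D\ne\emptyset$, then $L_0\ge g$.
\item[(b)] If $G\cap D=\emptyset$, then $L_0+L_1\ge1-(1-1/n)^n-O(1/M)$.
\item[(c)] If $G\cap D=\emptyset$, then $L_0+y'L_2\ge1-e^{-y'}-5/n$ for all $y'\in[0,2]$.
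\end{enumerate}
\end{lemma}

Part (b) replaces $M$ by $n\sim M/\ln M$ in the factor of~\cite{zh}. The proof is in Appendix~\ref{app:planes}.

\section{Theoretical Guarantees}

We give the cubic barrier first, then the optimal factors below it, and finally the cost of the exact benchmark. The theorems are proved in the appendix.

\subsection{The cubic barrier}

\begin{theorem}[Cubic barrier]\label{thm:cubic}
Let $5\ln M/M\le\varepsilon\le e^{-1}$, $K\ge25/\varepsilon^2$, and $\alpha=1-e^{-1}+\varepsilon$. There is a budget instance with $d=\bar c=1$ such that, for every $T\le(\varepsilon K/20)^3$ and every learner, some reward sequence gives
\[
\E\bigl[\cR_1^\alpha(T)+\cR_2(T)\bigr]\ge\varepsilon/4.
\]
\end{theorem}

Zhou and Huang propose other ways of generating subsets as a direction for future work. Since Proposition~\ref{prop:hidden} allows arbitrary sets, Theorem~\ref{thm:cubic} applies to all of them. The proposition also covers the original sum-max bandit.

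\begin{corollary}[Cardinality constraint]\label{cor:card}
Suppose the learner picks any set of at most $M\ge3$ experts and competes with the best fixed such set. Fix $s\in\{1,2\}$ and
\[
\alpha>1-\Bigl(1-\frac1{M+1-s}\Bigr)^M.
\]
If $K\to\infty$ and $T=o(K^{s+1})$, the worst-case average $\alpha$-regret stays bounded away from zero.
\end{corollary}

To see this, apply Proposition~\ref{prop:hidden} with $k=M$. Then $\cR_2(T)=0$, the last two terms tend to zero, and $U$ has mean reward $1/2$. For $s=1$, the threshold is exactly the factor achieved in~\cite{pasteris}.

\subsection{Optimal factors below the barrier}

\begin{theorem}[Second-order lower bounds]\label{thm:second}
Let $s\in\{1,2\}$ and $\beta>2s-1$. For every sufficiently large $M$, there is $c=c(M,\beta)>0$ with the following property. For all $K\ge M^2$, some budget instance with $d=\bar c=1$ forces every learner to have worst-case
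\[
\E\bigl[\cR_1^{\alpha_M(\beta)}(T)+\cR_2(T)\bigr]\ge c\qquad\text{for all }T\le cK^{s+1}.
\]
\end{theorem}

Slotted Routing reaches the same thresholds from below.

\begin{theorem}[Slotted Routing]\label{thm:alg}
Let $s\ge1$ be an integer and $0\le\beta<2s-1$. For every $M\ge M_0(s,\beta)$, every budget instance, and every $T\ge3\Lambda$, where $\Lambda=3sK^s$, Algorithm~\ref{alg:slots} satisfies
\[
\E\bigl[\cR_1^{\alpha_M(\beta)}(T)\bigr]\le10M\sqrt{\frac\Lambda T\ln\frac T\Lambda},
\qquad
\E[\cR_2(T)]\le M\bar c\sqrt{\frac dT}.
\]
\end{theorem}

Unlike \cite[Theorem~1]{zh}, this does not assume that an optimal policy gives every expert positive probability. We have not optimized $M_0$ or the dependence of the regret on $M$.

\begin{corollary}[Three regimes]\label{cor:regimes}
Fix $\beta\in[0,5)\setminus\{1,3\}$. For every sufficiently large $M$ and then every sufficiently small $\delta>0$, as $K\to\infty$,
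\[
T^\star(\alpha_M(\beta),\delta)=
\begin{cases}
\Theta(K)&\beta<1,\\
\Theta(K^2)&1<\beta<3,\\
\Theta(K^3)&3<\beta<5.
\end{cases}
\]
\end{corollary}

The upper bounds follow by taking $T$ to be a large multiple of $\Lambda$ in Theorem~\ref{thm:alg}. Theorem~\ref{thm:second} gives the last two lower bounds. For the first, set all costs to zero and let one random non-dull expert earn reward $1$. The learner ever activates it with probability at most $MT/(K-1)$.

\subsection{The exact benchmark}

\begin{theorem}[No approximation]\label{thm:exact}
Fix $M\ge2$.
\begin{enumerate}
\item[(a)] For every box $S^{\mathrm{ori}}$ with a feasible benchmark and every $T\ge3K^M$, some learner has
\[
\E[\cR_1^1(T)]\le4\sqrt{\frac{K^M}T\ln\frac T{K^M}},\qquad\E[\cR_2(T)]\le M\bar c\sqrt{\frac dT}.
\]
\item[(b)] For $K>8M$, some budget instance with $d=\bar c=1$ forces every learner to have worst-case
\[
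\E[\cR_1^1(T)+\cR_2(T)]\ge c_M\min\bigl\{1,\sqrt{K^M/T}\bigr\}
\]
for every $T$, where $c_M>0$ depends only on $M$.
\end{enumerate}
In particular, $T^\star(1,\delta)=\Theta(K^M)$ for every sufficiently small fixed $\delta>0$.
\end{theorem}

\begin{remark}[Why the construction stops at three]
Suppose $m+O(1)$ events of probability $1/m$ are three-wise independent. The third Bonferroni inequality bounds the probability of their union by $1-\frac12+\frac16+o(1)$ as $m\to\infty$. A team hidden from triples in our independent background therefore cannot keep the full gap. Raising the exponent in Theorem~\ref{thm:cubic} would need a different construction.
\end{remark}

\section{Conclusion}

The constant $1-e^{-1}$ in MSR cannot be improved with fewer than cubically many rounds, even by discarding the linear surrogate or multinomial sampling. What can be improved is the second-order term, from order $1/M$ to order $\ln M/M$, and Slotted Routing attains its optimal coefficient at linear and quadratic horizons. Two questions remain open. One is the best factor at a cubic horizon, which we show is at least $\alpha_M(5-o(1))$. The other is whether a fixed factor above $1-e^{-1}$ is attainable with a horizon polynomial in both $K$ and $M$.

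\subsection*{AI Use Statement}

An AI system developed the results and wrote this manuscript. The proofs have not been machine-checked.

\appendix

\section*{Appendix Contents}
\begin{itemize}
\item Appendix~\ref{app:aux}: Auxiliary Lemmas \dotfill\pageref{app:aux}
\item Appendix~\ref{app:lower}: Proofs of Proposition~\ref{prop:hidden} and Theorems~\ref{thm:cubic} and~\ref{thm:second} \dotfill\pageref{app:lower}
\item Appendix~\ref{app:alg}: Proof of Theorem~\ref{thm:alg} \dotfill\pageref{app:alg}
\item Appendix~\ref{app:exact}: Proof of Theorem~\ref{thm:exact} \dotfill\pageref{app:exact}
\end{itemize}

\section{Auxiliary Lemmas}\label{app:aux}

We use the elementary estimate
\begin{equation}\label{eq:exp}
0\le e^{-z}-(1-z/M)^M\le z^2e^{-z}/M,\qquad0\le z\le M.
\end{equation}
Its upper bound follows from $e^z(1-z/M)^M\ge(1-z^2/M^2)^M\ge1-z^2/M$.

\subsection{Proof of Lemma~\ref{lem:planes}}\label{app:planes}

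\begin{proof}
Let $X'\sim\mathrm{Bin}(n-1,x/(ng))$. For any numbers $\varphi_0,\dots,\varphi_n$,
\begin{equation}\label{eq:binom}
\partial_x\E\varphi_X=g^{-1}\E[\varphi_{X'+1}-\varphi_{X'}],\qquad
x\,\partial_x\E\varphi_X=\E[X(\varphi_X-\varphi_{X-1})].
\end{equation}

\textbf{Step 1: part (a).}
The map $z\mapsto(1-z)^M$ is decreasing and convex on $[0,1]$, and $X,X'$ are stochastically increasing in $x$. By~\eqref{eq:binom} and direct differentiation in $y$, both partial derivatives of $\Psi$ are nonnegative and nonincreasing in both variables. Integrating along the segment from $(0,0)$ to $(x,y)$ gives
\[
\Psi(x,y)-\Psi(0,0)\ge x\,\partial_x\Psi(x,y)+y\,\partial_y\Psi(x,y).
\]
Hence $L_0\ge\Psi(0,0)=1-(1-w|G\cap D|)^M$, which proves (a).

\textbf{Step 2: comparison with a product form.}
Assume $G\cap D=\emptyset$. For $0\le j\le n$, put
\[
z_j=Mwj+y,\qquad\varphi_j=(1-z_j/M)^M,\qquad\widetilde\varphi_j=(1-g)^je^{-y}.
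\]
Then $\Psi=1-\E\varphi_X$. Define $\widetilde\Psi=1-\E\widetilde\varphi_X=1-(1-x/n)^ne^{-y}$.

Since $1-wj-y/M\le(1-w)^j(1-y/M)$, we have $\varphi_j\le\widetilde\varphi_j\le e^{-z_j}$. By~\eqref{eq:exp}, $|\varphi_j-\widetilde\varphi_j|\le z_j^2e^{-z_j}/M$. Moreover, $-\partial_y\widetilde\varphi_j=\widetilde\varphi_j$ and
\[
0\le-\partial_y\varphi_j-\varphi_j=\frac{z_j}M\Bigl(1-\frac{z_j}M\Bigr)^{M-1}\le\frac{z_je^{1-z_j}}M.
\]
As $j+y\le z_j$, it follows that, uniformly in $j$ and $y$,
\[
(1+j+y)\bigl(|\varphi_j-\widetilde\varphi_j|+|\partial_y\varphi_j-\partial_y\widetilde\varphi_j|\bigr)=O(1/M).
\]
Together with~\eqref{eq:binom}, this shows that replacing $\Psi$ by $\widetilde\Psi$ changes each of $\Psi$, $\partial_x\Psi$, $x\partial_x\Psi$, $\partial_y\Psi$, and $y\partial_y\Psi$ by $O(1/M)$. The coefficients $\widetilde L_0,\widetilde L_1,\widetilde L_2$ computed from $\widetilde\Psi$ are therefore within $O(1/M)$ of $L_0,L_1,L_2$.

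\textbf{Step 3: part (b).}
Write $\omega=(1-x/n)^ne^{-y}$, so that $\omega=(1-x/n)\widetilde L_1$ and $\widetilde L_2=\lambda\omega$. Since $x\le ng<n$, we may set $\theta=x/(1-x/n)$. Then
\[
1-\widetilde L_0-\widetilde L_1=\omega+(x-1)\widetilde L_1+\lambda y\omega=\lambda(\theta+y)\,\omega.
\]
Also $\omega=(1+\theta/n)^{-n}e^{-y}\le(1+(\theta+y)/n)^{-n}$. The function $z(1+z/n)^{-n}$ has maximum $(1-1/n)^{n-1}$ on $z\ge0$, attained at $z=n/(n-1)$. Thus $\widetilde L_0+\widetilde L_1\ge1-(1-1/n)^n$.

\textbf{Step 4: part (c).}
Use $x\widetilde L_1=x\omega+x^2\widetilde L_1/n$, together with $\omega\le e^{-x-y}$ and $\widetilde L_1\le e^{-x/2}$. This gives
\[
1-\widetilde L_0-y'\widetilde L_2\le\omega(1+x+y-\lambda y')+\frac{x^2e^{-x/2}}n
\le e^{-\lambda y'}+\frac3n\le e^{-y'}+\frac4n.
\]
The middle inequality uses $1+z\le e^z$. For $y'\le2$, the error from Step 2 is $O(1/M)=o(1/n)$, which proves (c).
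\end{proof}

\subsection{Other Lemmas}

The next three facts are standard. We include their short proofs.

\begin{lemma}[Change of measure]\label{lem:change}
Consider two environments in which choosing $A$ returns a fresh Bernoulli reward, with mean $f_0(A)$ in the first and $f_1(A)$ in the second. For any learner and any $[0,1]$-valued function $Z$ of the transcript,
\[
\E_1Z\le2\E_0Z+2\sum_{t=1}^T\E_0\frac{(f_1(A_t)-f_0(A_t))^2}{f_1(A_t)(1-f_1(A_t))},
\]
where $0/0=0$.
\end{lemma}
\begin{proof}
Let $p_0,p_1$ be the densities of the transcript. We have $p_1\le2p_0+2(\sqrt{p_1}-\sqrt{p_0})^2$ and $\int(\sqrt{p_1}-\sqrt{p_0})^2\le\KL(p_0\|p_1)$. Apply the chain rule for $\KL$, and bound each Bernoulli divergence by the $\chi^2$-divergence.
\end{proof}

\begin{lemma}[Logarithmic barrier]\label{lem:ftrl}
Let $\cP$ be a compact convex set of nonnegative vectors with at most $\Lambda$ coordinates, none identically zero. Let $\vartheta=\Lambda/T\le1/3$ and $\eta=\sqrt{\vartheta\ln(1/\vartheta)}/(2\Gamma)$. Let $\xi_t$ maximize $\eta\sum_{t'<t}\wF_{t'}(\xi)+\sum_j\ln\xi_j$ over $\cP$. Suppose $\wF_t(\xi)=\sum_jF_{t,j}\xi_j$ with $\sum_j|F_{t,j}|\xi_{t,j}\le\Gamma$. Then every $\xi^\star\in\cP$ satisfies
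\[
\frac1T\sum_{t=1}^T\Bigl[(1-\vartheta)\wF_t(\xi^\star)+\vartheta\wF_t(\xi_1)-\wF_t(\xi_t)\Bigr]\le3\Gamma\sqrt{\vartheta\ln(1/\vartheta)}.
\]
\end{lemma}
\begin{proof}
All coordinates of $\xi_t$ are positive. Put $\rho=\max_j|\xi_{t+1,j}/\xi_{t,j}-1|$. Adding the first-order conditions for $\xi_t$ and $\xi_{t+1}$ gives
\[
\frac{\rho^2}{1+\rho}\le\sum_j\frac{(\xi_{t+1,j}-\xi_{t,j})^2}{\xi_{t,j}\xi_{t+1,j}}\le\eta\wF_t(\xi_{t+1}-\xi_t)\le\eta\Gamma\rho.
\]
Since $\eta\Gamma\le1/2$, we get $\rho\le2\eta\Gamma$ and $\wF_t(\xi_{t+1}-\xi_t)\le2\eta\Gamma^2$. Let $\xi'=(1-\vartheta)\xi^\star+\vartheta\xi_1$. Telescoping the optimal values of the successive objectives gives
\[
\eta\sum_{t=1}^T\wF_t(\xi'-\xi_{t+1})\le\sum_j\ln\frac{\xi_{1,j}}{\xi'_j}\le\Lambda\ln(1/\vartheta).
\]
Add the two estimates and substitute $\eta$.
\end{proof}

\begin{lemma}[Sampling error]\label{lem:cost}
If the conditional mean of every $\ell_t$ given the earlier rounds lies in $S^{\mathrm{ori}}$, then $\E[\cR_2(T)]\le M\bar c\sqrt{d/T}$.
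\end{lemma}
\begin{proof}
The average of the conditional means lies in the convex set $S^{\mathrm{ori}}$. The deviations from these means are orthogonal martingale differences, each with second moment at most $dM^2\bar c^2$. Jensen's inequality finishes the proof.
\end{proof}

\section{Proofs of Proposition~\ref{prop:hidden} and Theorems~\ref{thm:cubic} and~\ref{thm:second}}\label{app:lower}

In this appendix, $|A|$ counts only the non-dull experts in $A$.

\begin{proof}[Proof of Proposition~\ref{prop:hidden}]
\textbf{Step 1: mean rewards.}
In the reference environment, there is no team and all non-dull experts are ordinary. Its mean reward is $f_0(A)=(1-\omega)/2$, where $\omega=(1-p)^{|A|}$.

Now plant $U$, and let $J=|A\cap U|$. Condition on the half of the rounds in which $D_t$ is nonempty. For $s=1$, the set $D_t$ misses $A\cap U$ with probability $1-Jp$. For $s=2$ and $J\ge1$, this probability is $(k-J)p(1-p)=(1-p)(1-(J-1)p)$. In both cases, the mean reward is
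\[
f_U(A)=f_0(A)+\frac{\omega h}2,\qquad h=1-\frac{1-ip}{(1-p)^i},\qquad i=\max\{J+1-s,0\}\le m.
\]
We have $0\le1-ip\le(1-p)^i$ and $(1-p)^{-i}\ge1+ip$. Also $h=0$ when $i\le1$. Therefore
\begin{equation}\label{eq:h}
0\le h\le\min\bigl\{1,\;p^2J^2\ind{J>s}\bigr\}.
\end{equation}

\textbf{Step 2: one set against a random team.}
Fix $A$ and put $x=p|A|$, so that $\omega\le e^{-x}$. Write $(J)_r=J(J-1)\cdots(J-r+1)$. Over the choice of $U$,
\[
\E(J)_r\le\Bigl(\frac{|A|k}{K-1}\Bigr)^r\le(\zeta x)^r.
\]
Since $J^2\le2(J)_2$ for $J\ge2$, inequality~\eqref{eq:h} yields
\begin{equation}\label{eq:gain}
\E[\omega h]\le2p^2\zeta^2x^2e^{-x}\le1.1\,p^2\zeta^2.
\end{equation}
Next, $J^4=(J)_4+6(J)_3+7(J)_2+J$. This is at most $(J)_4+6(J)_3+8(J)_2$ for $J\ge2$, and at most $(J)_4+14(J)_3$ for $J\ge3$. As $\zeta\le1$, we obtain
\[
\E h^2\le15p^4\zeta^{s+1}\max\{x^2,x^4\}.
\]
For $x>0$, the bounds $f_0\le f_U\le1/2$ give
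\[
\frac{(f_U-f_0)^2}{f_U(1-f_U)}\le\frac{\omega^2h^2}{1-\omega}\le\frac{e^{-x}h^2}{x}.
\]
Using $e^{-x}\max\{x,x^3\}\le27e^{-3}<1.4$, we conclude that
\begin{equation}\label{eq:info}
\E\frac{(f_U(A)-f_0(A))^2}{f_U(A)(1-f_U(A))}\le21p^4\zeta^{s+1}.
\end{equation}
For $x=0$, the left side is zero.

\textbf{Step 3: adaptive choices.}
Let $Z_U=\frac2T\sum_t(f_U(A_t)-f_0(A_t))\in[0,1]$. Apply Lemma~\ref{lem:change} for each $U$ and average over $U$. The reference transcript is independent of $U$, so \eqref{eq:gain} and~\eqref{eq:info} apply to each of its sets. In the planted environment, this gives
\[
\E Z_U\le2.2\,p^2\zeta^2+42\,Tp^4\zeta^{s+1}.
\]

\textbf{Step 4: the budget.}
The function $\phi(z)=1-(1-p)^z$ is concave and increasing. The number $k\phi'(k)$ has the form $ve^{-v}$, so it is at most $e^{-1}$. Also $\cR_2(T)=\max\{\frac1{kT}\sum_t|A_t|-1,0\}$. The tangent at $k$ therefore gives, on every run,
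\[
\frac1T\sum_{t=1}^Tf_0(A_t)\le\frac12\bigl[\phi(k)+e^{-1}\cR_2(T)\bigr].
\]
Add $Z_U/2$ and take expectations.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:cubic} and~\ref{thm:second}]
\textbf{Step 1: a common bound.}
The uniform distribution on $U$ is feasible. Whenever $D_t$ is nonempty, it contains a member of $U$, which is drawn with probability $1-(1-1/k)^M$. Hence
\[
\E\,\OPT\ge\tfrac12\bigl(1-e^{-M/(m+1)}\bigr).
\]
For $p\le1/2$, we have $p^{-1}\ln(1-p)\ge-1-p/2-p^2$. Consequently,
\[
(1-p)^k\ge e^{-1}\bigl(1-(s-1)p\bigr)\bigl(1-p/2-p^2\bigr)\ge e^{-1}\bigl(1-(s-\tfrac12)p-p^2\bigr).
\]
Since $\E\Phi^{r_t}(q_t)=\E r_t(A_t)$, Proposition~\ref{prop:hidden} implies, for $\alpha\le1$ and $\zeta\le1$,
\begin{equation}\label{eq:master}
2\,\E[\cR_1^\alpha(T)+\cR_2(T)]\ge\alpha-(1-e^{-1})-\frac{2s-1}{2em}-\frac3{m^2}-e^{-M/(m+1)}-\frac{42\,T\zeta^{s+1}}{m^4}.
\end{equation}
The reward sequence is drawn independently of the learner's randomness. Some fixed sequence therefore satisfies the same bound.

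\textbf{Step 2: Theorem~\ref{thm:cubic}.}
Take $s=2$ and $m=\lceil4/\varepsilon\rceil$. Then $m+1\le5/\varepsilon$, so $K\ge(m+1)^2$ and $\zeta\le1$. The hypotheses force $\ln M\ge4$ and $K\ge184$. The last four terms in~\eqref{eq:master} obey
\begin{gather*}
\frac3{2em}\le0.14\varepsilon,\qquad\frac3{m^2}\le0.07\varepsilon,\qquad e^{-M/(m+1)}\le\frac1M\le0.05\varepsilon,\\
\frac{42\,T}m\Bigl(\frac{m+1}{K-1}\Bigr)^3\le\frac{42\varepsilon}{256}\Bigl(\frac K{K-1}\Bigr)^3\le0.17\varepsilon.
\end{gather*}
Their sum is less than $\varepsilon/2$, which proves the theorem.

\textbf{Step 3: Theorem~\ref{thm:second}.}
Take $m=\lfloor M/\ln M\rfloor-1$. Then $e^{-M/(m+1)}\le1/M$, and $K\ge M^2$ gives $\zeta\le1$. For $\alpha=\alpha_M(\beta)$, the right side of~\eqref{eq:master} is
\[
\bigl(\beta-(2s-1)-o(1)\bigr)\frac{\ln M}{2eM}-\frac{42\,T\zeta^{s+1}}{m^4}.
\]
The first term is positive for large $M$ and does not depend on $K$ or $T$. The second is at most half of the first when $T\le cK^{s+1}$ and $c=c(M,\beta)$ is small enough.
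\end{proof}

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

\begin{proof}
Write $\E_t$ for expectation given the first $t-1$ rounds.

\textbf{Step 1: constraints.}
The map $z\mapsto1-(1-z)^M$ is subadditive and at most $Mz$. Given $G$, a non-dull expert $i$ is therefore activated with probability at most $g\ind{i\in G}+ng\,a_{G,i}+M\kappa\,b_{G,i}$. By~\eqref{eq:polytope}, $\E_t\ell_t\in S^{\mathrm{ori}}$. Lemma~\ref{lem:cost} gives the bound on $\cR_2(T)$.

\textbf{Step 2: the estimator.}
By construction, $\wF_t(\xi_t)=r_t(A_t)$. Since $q_t\ge\kappa b_G$, the coefficients of $\wF_t$ satisfy
\[
\sum_j|F_{t,j}|\xi_{t,j}\le1+2n+2M\le3M.
\]
Thus Lemma~\ref{lem:ftrl} applies with $\Gamma=3M$.

The support of $\xi_t$ contains that of every $\xi'\in\cP$. Given $G$, the first sum in $\wF_t$ is the derivative of the log-likelihood of $(I_1,\dots,I_n,Y_1,\dots,Y_M)$ in the direction $a'_G-a_G$. The second sum, multiplied by $\kappa$, is its derivative in the direction $b'_G-b_G$. Multiplying by the reward and taking expectations gives the corresponding derivatives of the expected reward. By~\eqref{eq:cover},
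\begin{equation}\label{eq:unbiased}
\E_t\wF_t(\xi')=\sum_G\pi'_G\sum_D\mu_t(D)\bigl[L_0+x'L_1+y'L_2\bigr].
\end{equation}
Here $x'=ng\,a'_G(D)$, $y'=M\kappa\,b'_G(D)$, and the coefficients are evaluated at $(G,D)$ and the current state. In particular, $\E_t\wF_t(\xi_1)\ge0$ by Lemma~\ref{lem:planes}(a).

\textbf{Step 3: a feasible comparator.}
Let $q^\star$ attain $\OPT$. For $i<K$, put $z_i=Mq^\star_i$ and $p_i=1-e^{-z_i}$. The number $p_i$ is at most the activation probability of $i$ under $q^\star$. Define $v(D)=1-\prod_{i\in D}(1-p_i)$. By~\eqref{eq:exp} and $z^2\le e^z-1$, the policy $q^\star$ meets $D$ with probability at most $(1+1/M)v(D)$. Writing $\bar\mu=\frac1T\sum_t\mu_t$, we get
\begin{equation}\label{eq:value}
\sum_D\bar\mu(D)v(D)\ge\frac{\OPT}{1+1/M}.
\end{equation}

Call $i<K$ \emph{heavy} if $z_i\ge\tau$, and \emph{light} otherwise. The set $H$ of heavy experts has size at most $M/\tau\le ng$. For $G\subseteq H$ with $|G|\le s-1$, define a state $\xi^G$ by $\pi_G=1$ and
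\[
a_{G,i}=\frac{p_i}{ng}\quad(i\in H\setminus G),\qquad
b_{G,i}=\frac{y_i}{M\kappa},\quad y_i:=\min\{p_i,\kappa z_i\}\quad(i\text{ light}).
\]
The first weights sum to at most $|H|/(ng)\le1$, and the second to at most $\sum_iq_i^\star\le1$. In both distributions, the remaining mass goes to the dull expert. For $i<K$, the coefficient of $c_i$ in~\eqref{eq:polytope} is at most $p_i$. For $i\in G$, this uses $g\le1-e^{-\tau}$. Hence $\xi^G\in\cP$.

For this comparator, denote the bracket in~\eqref{eq:unbiased} by $L(D)$. Its arguments are
\[
x'=\sum_{i\in D\cap(H\setminus G)}p_i,\qquad y'=\sum_{i\in D\setminus H}y_i\ge\kappa\sum_{i\in D\setminus H}p_i.
\]
The next two steps bound $L(D)$ uniformly over the current state.

\textbf{Step 4: sets without a heavy expert.}
Suppose $D\cap H=\emptyset$. We claim that
\begin{equation}\label{eq:light}
L(D)\ge\bigl(1-e^{-1}+e^{-\tau}/5\bigr)v(D).
\end{equation}
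Let $\gamma=1-e^{-1}+e^{-\tau}/4$. Every light expert satisfies $1-e^{-y_i}\ge\gamma p_i$. If $y_i=\kappa z_i$, this follows from $1-e^{-\kappa z_i}\ge\kappa p_i$. If $y_i=p_i$, use $p_i\le1-e^{-\tau}$ and the fact that $(1-e^{-p})/p$ is convex with derivative $-(1-2/e)<-1/4$ at $p=1$. Therefore
\[
1-e^{-y'}\ge1-\prod_{i\in D}(1-\gamma p_i)\ge\gamma v(D),
\]
because the middle expression is concave in $\gamma\in[0,1]$ and vanishes at zero.

Now apply Lemma~\ref{lem:planes}(a) and (c) in three ranges:
\begin{itemize}
\item If $y'<1/2$, then $L(D)\ge2y'(L_0+L_2/2)\ge0.78y'\ge0.7v(D)$.
\item If $1/2\le y'\le2$, then $L(D)\ge(1-13/n)(1-e^{-y'})\ge(\gamma-13/n)v(D)$.
\item If $y'>2$, then $L(D)\ge L_0+2L_2\ge0.8$.
\end{itemize}
Since $e^{-\tau}\to0$ and $ne^{-\tau}\to\infty$, each bound implies~\eqref{eq:light} for large $M$.

\textbf{Step 5: sets with a heavy expert.}
If $D\cap G\ne\emptyset$, Lemma~\ref{lem:planes}(a) gives $L(D)\ge g\,v(D)$. Suppose instead that $D\cap G=\emptyset$ and $D$ contains a heavy expert $i$. Then
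\[
v(D)\le p_i+e^{-\tau}\sum_{j\in D\setminus\{i\}}p_j\le x'+y'/2.
\]
Let $\alpha_1$ be the lower bound in Lemma~\ref{lem:planes}(b). Since $1/M=o(1/n)$,
\[
\alpha_1=1-e^{-1}+\frac{1-o(1)}{2en}.
\]
Both $L_0+L_1$ and $L_0+2L_2$ are at least $\alpha_1$, and all three coefficients are nonnegative. It follows that
\[
L(D)\ge L_0+\max\{\alpha_1-L_0,0\}\,(x'+y'/2)\ge\alpha_1\min\{1,x'+y'/2\}\ge\alpha_1v(D).
\]

\textbf{Step 6: choice of $G$.}
Choose $G$ uniformly among the subsets of $H$ of size $\min\{s-1,|H|\}$. A set that meets $H$ also meets $G$ with probability at least $(s-1)/n$. The coefficient of $v(D)$ in Step 5 therefore has mean at least
\[
\alpha_2:=\alpha_1+\frac{s-1}n(g-\alpha_1)=1-e^{-1}+\frac{2s-1-o(1)}{2en}.
\]
For large $M$, the coefficient in~\eqref{eq:light} exceeds $\alpha_2$, and $\alpha_2/(1+1/M)\ge\alpha_M(\beta)$. Average over $G$ and use \eqref{eq:unbiased} and~\eqref{eq:value}. Some deterministic $G$ then satisfies
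\[
\frac1T\sum_{t=1}^T\E\wF_t(\xi^G)\ge\alpha_M(\beta)\,\OPT.
\]

\textbf{Step 7: regret.}
Take expectations in Lemma~\ref{lem:ftrl} with $\xi^\star=\xi^G$ and $\vartheta=\Lambda/T$. Using Step 2 and $\OPT\le1$, we obtain
\[
\E\bigl[\cR_1^{\alpha_M(\beta)}(T)\bigr]\le\vartheta+9M\sqrt{\vartheta\ln(1/\vartheta)}\le10M\sqrt{\vartheta\ln(1/\vartheta)}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\begin{proof}[Proof of part (a)]
Each feasible $q$ induces a distribution on the at most $K^M$ possible routed sets. Let $\cP$ be the convex hull of these distributions, with identically zero coordinates discarded. It is compact. Run the update of Lemma~\ref{lem:ftrl} with $\Lambda=K^M$ and $\Gamma=1$. In round $t$, express $\xi_t$ as a finite mixture of feasible policies, sample $q_t$ from this mixture, and set
\[
\wF_t(\xi')=r_t(A_t)\,\xi'_{A_t}/\xi_{t,A_t}.
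\]
The conditional mean of $\wF_t(\xi')$ is $\sum_A\xi'_Ar_t(A)\ge0$. With the benchmark policy as comparator and $\vartheta=K^M/T$, the expected reward regret is at most $\vartheta+3\sqrt{\vartheta\ln(1/\vartheta)}\le4\sqrt{\vartheta\ln(1/\vartheta)}$. Lemma~\ref{lem:cost} bounds the violation.
\end{proof}

\begin{proof}[Proof of part (b)]
\textbf{Step 1: the instance.}
Form $M$ disjoint groups in $[K-1]$, each of size $h=\lfloor(K-1)/M\rfloor\ge8$. Grouped experts cost $1/(4M)$, and all others are dull. Here $|A|$ counts the grouped experts in $A$, and $\nu(A)$ counts the groups that $A$ meets. Let $U$ contain one uniformly random expert from each group. Set the budget $u$ to the expected cost of the uniform distribution on $U$, which does not depend on $U$.

Fix $0\le\theta\le1$. The rewards are $\ind{A\cap D_t\ne\emptyset}$, with $D_t$ i.i.d.\ given $U$. With probability $1/2$, the set $D_t$ is a uniformly random group. With probability $1/(4M)$, it is a subset of the grouped experts drawn with density $1-\theta(-1)^{|D_t\cap U|}$ relative to the uniform law. This is the parity perturbation of~\cite{sjr}. Otherwise, $D_t$ is empty. On sets of at most $M$ experts, the mean reward is
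\[
f_U(A)=f_0(A)+\epsilon\ind{A=U},\qquad
f_0(A)=\frac{\nu(A)}{2M}+\frac{1-2^{-|A|}}{4M},\qquad\epsilon=\frac{\theta\,2^{-M}}{4M}.
\]

\textbf{Step 2: all candidate teams tie when $\theta=0$.}
The map $j\mapsto2^{-j}+j$ is increasing, and $|A|\ge\nu(A)$. Hence
\[
f_0(A)-\frac{|A|}{4M}\le\frac{\nu(A)+1-2^{-\nu(A)}}{4M},
\]
with equality for $A\subseteq U$. The right side is a nonnegative combination of indicators that $A$ meets a given union of groups. Its expectation under $M$ draws is therefore a concave, nondecreasing, symmetric function of the group masses. Its maximum $v^\star$ is attained when every group has mass $1/M$.

Let $\chi=M!/M^M\ge e^{-M}$. The uniform distribution on $U$ routes to all of $U$ with probability $\chi$, so $\E\,\OPT\ge v^\star+u+\epsilon\chi$. Let $Z_U$ be the fraction of rounds with $A_t=U$. The learner's expected average reward is at most $v^\star+u+\E\cR_2(T)+\epsilon\,\E Z_U$. Thus
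\[
\E[\cR_1^1(T)+\cR_2(T)]\ge\epsilon(\chi-\E Z_U).
\]

\textbf{Step 3: finding the team.}
When $\theta=0$, the transcript is independent of $U$, so $Z_U$ has mean at most $h^{-M}$. Also $1/2\le f_U(U)\le5/8$. Lemma~\ref{lem:change}, averaged over $U$, gives
\[
\E Z_U\le2h^{-M}(1+5T\epsilon^2).
\]
Choose $\theta$ so that $\epsilon=\min\{2^{-M}/(4M),\sqrt{\chi h^M/(40T)}\}$. Since $\chi h^M\ge(8/e)^2>8$, we get $\E Z_U\le\chi/2$. Some fixed reward sequence therefore gives $\E[\cR_1^1(T)+\cR_2(T)]\ge\epsilon\chi/2$. Finally, $h\ge K/(2M)$ yields the stated bound.
\end{proof}

\end{document}
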